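# Self-Sustaining Clinic Backlogs in Pandemic Capacity Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande, Marla, Scheller-Wolf and Singh (2022) use a fluid model to divide scarce capacity among an Emergency Department (ED) and two clinics whose patients balk, deteriorate and return. Their optimum often gives a clinic exactly enough capacity to carry no backlog. We ask whether a hospital staffed in this way reaches the planned equilibrium. We study the steady state of a Markov version of their one-period model, under static allocations, as the system size $n$ grows. The optimal fluid cost is asymptotically attainable if and only if some optimal solution has no fully efficient clinic. Otherwise, under a fluid-optimal allocation, every open clinic that was planned to be empty fills to its balking threshold, and no safety capacity of order $o(n)$ prevents this. We then find the capacity a clinic needs when it is the only one open, its feedback gain is below one, the ED is overloaded by an explicit margin, and deterioration in the clinic queue is asymptotically slow. The threshold is sharp and is given by an equal-area rule. For weak feedback, the required margin is half the return flow that a full backlog would generate.

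**Key words:** hospital capacity management, fluid models, bistability, large deviations

## 1. Introduction

During a pandemic, a provider must decide how much capacity to give to emergency care and how much to clinics for moderately ill patients. Deshpande et al. (2022) study this decision and find that the most severe patients should not always come first. Patients who wait for a clinic appointment may deteriorate, in which case they go to the ED and leave their slots unused. It can therefore pay to take capacity from the ED until a clinic exactly meets its demand and its queue disappears.

A queue whose capacity equals its demand need not be empty. Deshpande et al. note this in a footnote, and their program selects the empty queue. That selection matters because their network contains a loop. Deteriorating patients crowd the ED. The patients whom the ED turns away go home, and some of them later seek a clinic appointment. A backlog thus creates demand that can sustain it.

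Our question is: **does the hospital settle in the equilibrium for which it was staffed, and if not, how much capacity does that equilibrium require?**

### 1.1. Related Literature and Contributions

**Appointment backlogs.** The closest mechanism is that of Green and Savin (2008), where backlog-dependent no-shows may rejoin a single queue. Izady (2015) studies related models of specialty clinics. With exponential service and immediate rebooking, such a queue is a birth–death chain, and an equal-area condition can be read from its stationary product formula. In our network, returns pass through a priority queue and four pools of patients at home, so that formula is unavailable.

**Bistability in service systems.** Dong et al. (2015) analyze bistability caused by slowdowns in a one-dimensional many-server model. Selen et al. (2016) exhibit it in a two-dimensional model, and Chan et al. (2014) find it in a fluid model with speedup and returns. We study its effect on the optimal cost of a capacity allocation problem.

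**Metastability in networks.** Multiple stable points in loss networks are studied by Gibbens et al. (1990), Antunes et al. (2008) and Puhalskii (2022). Selecting an equilibrium by comparing large deviation barriers, after averaging out fast variables, is an idea of Freidlin and Wentzell (2012). We follow that idea and prove the required estimates directly, using standard monotone coupling and exponential tilting.

Our contributions are as follows.

1. We characterize when the fluid optimum is *attainable* in steady state by static allocations. When capacity is scarce, this happens exactly when one of three of the sixteen "combinations" of Deshpande et al. is optimal (Theorem 1).
2. In all other cases we identify the *failure*: the clinics planned to be empty become full, even with square-root safety capacity (Theorem 2).
3. For one open clinic, a sufficiently overloaded ED, feedback gain below one and slow deterioration, we compute the *sharp safety capacity* (Theorem 3).

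## 2. Modeling Framework

We turn each flow of Deshpande et al. into a Markov transition. The patient types are $1$ (severe), $C$ and $N$ (moderate, with and without COVID), and $3$ (mild). The letter $f$ denotes $C$ or $N$, or the corresponding clinic. We write $|v|$ for the sum of the entries of a vector. All patient rates below are positive.

**Requests and joining decisions.** New type-$i$ requests arrive at rate $n\lambda_i$. Here $\lambda_f=P_f\lambda_2$, where $P_C=1-P_N\in(0,1)$ is the COVID fraction. An allocation is a vector $\mu=(\mu_E,\mu_C,\mu_N)\ge0$.

The ED completes service at rate $n\mu_E$, and its queue $Q_1$ has preemptive priority over its queue $Q_L$. Clinic $f$ serves its queue $Q_f$ at rate $n\mu_f$. Let $k_j=\lceil n\kappa_j\rceil$, where $\kappa_1>0$ and $0<\kappa_2<\kappa_3$. These ED thresholds do not affect the fluid flows, and we allow any fixed values.

- A type-1 request joins $Q_1$ if $Q_1<k_1$.
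- A type-3 request joins $Q_L$ if $Q_L<k_3$.
- A type-$f$ request can join its clinic if $Q_f<\lfloor n\tau\mu_f\rfloor$, where $\tau>0$ is the longest acceptable wait. It can join $Q_L$ if $Q_L<k_2$. It tries the two in turn, starting with the clinic with probability $p\in(0,1]$.

A request that joins no queue is *refused*, and the patient enters repository $H_i$.

**Repositories.** Each patient in $H_i$ leaves to make a new request at rate $\beta_i$, with $\beta_C=\beta_N$. The patient also moves to $H_j$ at rate $r_{ij}$, exits at rate $\gamma_i$, and costs $c_i$ per unit time. In the notation of Deshpande et al.,
$$r_{1f}=\delta_{12}P_f,\quad r_{3f}=\delta_{32}P_f,\quad r_{f1}=\delta_{21},\quad r_{f3}=\delta_{23},$$
$$\gamma=(\sigma_1+\delta_{10},\ \sigma_2,\ \sigma_2,\ \sigma_3+\delta_{34}),\qquad c=(\delta_{10}+s_1\sigma_1,\ s_2\sigma_2,\ s_2\sigma_2,\ s_3\sigma_3).$$
The other $r_{ij}$ are zero.

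**Deterioration.** Additional type-1 requests occur at rate $\delta(Q_C+Q_N)$. They do not shorten the clinic queues, because the slots stay booked. This is the linear law of Deshpande et al., who take $\delta=\delta_{21}$. We allow any $\delta>0$ and put $\rho=\delta\tau$.

**Objective.** The chain has a unique stationary law (Lemma 2). With expectations under that law, define
$$J_n(\mu)=\frac1n\,\mathbb E[c\cdot H],\qquad V_n=\inf_{|\mu|\le\Gamma}J_n(\mu).$$
We assume that capacity is scarce: $0<\Gamma<|\lambda|$.

## 3. Fluid Model Framework

Let $G=(\operatorname{diag}(\beta_i+\gamma_i+\sum_jr_{ij})-r)^{-1}$ and $M=G\operatorname{diag}(\beta)$. Both matrices have positive entries. The entry $M_{ij}$ is the probability that a refused type-$i$ patient next makes a type-$j$ request, so the row sums of $M$ are below one.

Let $A$, $o$ and $y$ be the rates of requests, refusals and admissions, divided by $n$. Type-$f$ admissions consist of $m_f$ at the clinic and $u_f$ at the ED. Put $y_E=y_1+y_3+|u|$. With scaled backlogs $q=(q_C,q_N)$ and $\mathbf e=(1,0,0,0)$, flow balance reads
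$$H=oG,\qquad A=\lambda+\delta|q|\mathbf e+oM,\qquad y=A-o\ge0,\qquad y_f=m_f+u_f.\tag{1}$$
Summing over types gives
$$\gamma\cdot H=|\lambda|+\delta|q|-|y|.\tag{2}$$
The stationary means of the Markov chain, divided by $n$, satisfy (1) and (2) exactly.

A *plan* is a nonnegative solution $(o,q,m,u)$ of (1) with $|y|\le\Gamma$ and
$$o_1>0\Rightarrow y_3=0,\qquad o_3>0\Rightarrow u=0,\qquad o_f>0\Rightarrow q_f=\tau m_f.\tag{3}$$
Its cost is $c\cdot H$ and its allocation is $(y_E,m_C,m_N)$. Its *backlog-free clinics* form the set $F=\{f:m_f>0,\ q_f=0\}$.

An *equilibrium for $\mu$* is a nonnegative solution of (1) and (3) such that
$$\begin{gathered}y_E\le\mu_E,\ \text{with equality if }o\ne0;\\ m_f\le\mu_f,\ \text{with equality if }o_f+q_f>0;\qquad q_f\le\tau\mu_f.\end{gathered}\tag{4}$$

Let $V$ be the value of the one-period program $\mathcal P$ of Deshpande et al. That program minimizes the same cost, using admission probabilities $\alpha_1^E,\alpha_2^E,\alpha_3^E,\alpha^C,\alpha^N$. We take its feasible set to be the union of the sixteen combinations in their Table 1. Clinic $f$ is *fully efficient* if $\alpha^f=1$. When capacity is scarce, the feasible combinations with no fully efficient clinic are among 8, 12 and 16.

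**Lemma 1.** *Optimal plans exist and have cost $V$. Moreover:*

*(a) Every optimal plan has $|y|=\Gamma$, and has $q_f=0$ whenever $o_f=0$. In particular, it is an equilibrium for its allocation.*

*(b) If $\mathcal P$ has an optimal solution in combination 8, 12 or 16, then some optimal plan has $q=\tau m$ and either $u=0$ or $m=0$. Otherwise, every optimal plan has $u=0$ and $F\neq\emptyset$.*

*Proof of Lemma 1.* See Appendix A. ∎

## 4. Analytical Characterization of Attainable Optima

**Theorem 1.** *If $\mathcal P$ has an optimal solution in combination 8, 12 or 16, then $V_n\to V$. Otherwise, $\liminf_nV_n>V$.*

These three combinations are the first three in the twelve-step preference order of Deshpande et al. The later steps rely on a fully efficient clinic. The next theorem describes what happens to such a clinic.

**Theorem 2.** *Consider an optimal plan with $u=0$ and $F\ne\emptyset$. Let $\mu$ be its allocation and put $\mu_F=\sum_{f\in F}\mu_f$. Let $\mu^n\to\mu$, where $\mu^n$ may exceed the budget. Then, in steady state,*
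$$Q_f/n\to\tau\mu_f\quad\text{in probability for every }f\in F,$$
*and*
$$\liminf_nJ_n(\mu^n)\ge V+\rho\mu_F\min_i(c_i/\gamma_i).$$
*If the plan refuses severe patients ($o_1>0$), then $J_n(\mu^n)\to V+\rho\mu_Fw_1$. Here $w_1=\mathbf e(I-M)^{-1}Gc^{\top}$ is the expected cost of a severe patient who is never admitted.*

The proofs use a *cut system*, in which the feedback loop is opened. Each clinic $f\in F$ is replaced by a sink that absorbs every request reaching it, and $D_f(t)$ counts these requests. The deterioration flow of those clinics is replaced by a Poisson stream of constant rate $nx$.

Equilibria of a cut system are defined as before, except that the clinic conditions in (4) for $f\in F$ become $o_f=0$ and $\delta\sum_{f\in F}q_f=x$. The original system is the case $F=\emptyset$, $x=0$. Lemmas 2–5 are stated and proved in Appendix B.

*Proof of Theorem 2.* Mark the given plan with a star. It suffices to argue along subsequences. Start the cut systems with inputs $0$ and $x=\rho\mu_f/2$ empty, for a fixed $f\in F$. Lemma 3 gives their limiting equilibria, which we mark with superscripts $0$ and $x$.

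1. *Without a backlog, demand equals capacity.* A clinic $g\notin F$ has $q_g^*=\tau\mu_g$, so $|q^0|\le|q^*|$. Lemma 4 gives $o^0\le o^*$. Hence $m_g^0\le A_g^0\le A_g^*=\mu_g$ for $g\in F$. The cut equilibrium is therefore a plan of cost at most $V$, which forces $o^0=o^*$. By Lemma 1(a) it uses all capacity. Thus $m^0=m^*$, $u^0=0$ and $y_1^0+y_3^0=\mu_E$, and (2) gives $q^0=q^*$.

2. *With a backlog, demand exceeds capacity.* Refusal rates increase with the state, so Lemma 2 gives $o^x\ge o^0$ and $\delta|q^x|\ge\delta|q^0|+x$. If $o^x=o^0$, then (1) gives $y_1^x+y_3^x\ge\mu_E+x$, contrary to (4). Since $G>0$, it follows that $H_f^x>H_f^0$. Sink $f$ absorbs requests at rate
$$(n\lambda_f+\beta_fH_f)\big(p+(1-p)\mathbf 1\{Q_L\ge k_2\}\big).\tag{5}$$
Therefore $m_f^x\ge\mu_f+p\beta_f(H_f^x-H_f^0)>\mu_f$.

3. *The clinic fills.* Steps 1 and 2 are the hypotheses of Lemma 5, which gives $Q_f/n\to\tau\mu_f$.

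4. *The cost rises.* Let hats denote limits of scaled stationary means. The stationary system dominates the cut system with input $0$. With Step 3, this gives $\hat H\ge H^*$ and $\delta|\hat q|=\delta|q^*|+\rho\mu_F$. Since $|\hat y|\le\Gamma$, equation (2) gives $\gamma\cdot(\hat H-H^*)\ge\rho\mu_F$, which proves the lower bound. If $o_1^*>0$, domination also gives $Q_1/n\to\kappa_1$. Then $\hat y=y^*$, and (1) gives $\hat o-o^*=\rho\mu_F\mathbf e(I-M)^{-1}$. ∎

*Proof of Theorem 1.* Choose feasible allocations $\mu^n\to\mu$ along a subsequence on which $J_n(\mu^n)\to\liminf V_n$. The stationary system dominates the system started empty. By Lemma 3, some equilibrium for $\mu$ therefore costs at most $\liminf V_n$. This equilibrium is a plan, so $\liminf V_n\ge V$.

If equality holds, the plan is optimal, and by Lemma 1(a) its allocation is $\mu$. Theorem 2 shows that it cannot have both $u=0$ and $F\ne\emptyset$. By Lemma 1(b), one of combinations 8, 12 and 16 is optimal.

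Conversely, suppose that one of these is optimal, and use the allocation of the plan in Lemma 1(b). By Lemmas 2(c) and 3, $\limsup J_n$ is at most the cost of some equilibrium for this allocation. The plan has the largest possible backlogs, so Lemma 4 bounds that cost by $V$. ∎

## 5. The Safety Capacity Problem

Theorem 2 calls for a margin of order $n$. We compute it when one clinic is open and the ED is overloaded. This is the configuration in which combinations 14 and 15 favor one clinic over severe patients.

### 5.1. Multiple Equilibria

Clinic $f$ now has capacity $\mu>0$, a scalar in this section, and the other clinic is closed. Consider the substochastic chain $M$ on request types, started at $i$. Let $h_i$ be the probability that it visits $f$, and let $\pi_i$ be the probability that it visits $1$ before $f$. Both count time zero. Put
$$h=h_1,\qquad \ell=\sum_i\lambda_i\pi_i,\qquad a=\sum_i\lambda_ih_i-h\mu_E,\qquad\bar a=\frac a{1-h\rho}.$$
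We call $h\rho$ the *feedback gain*. As the next proof shows, clinic demand is $a$ without a backlog, and a full backlog adds a return flow $h\rho\mu$.

**Proposition 1.** *Suppose $\mu_E<\ell$ and $h\rho<1$. For $a<\mu<\bar a$ there are exactly three equilibria, with backlogs $0$, $(\mu-a)/(h\delta)$ and $\tau\mu$. For $\mu<a$ only the full one exists, and for $\mu>\bar a$ only the empty one exists. In these last two cases, $J_n$ converges to the cost of the unique equilibrium.*

*Proof of Proposition 1.* The vector $(I-M)\pi$ is positive at $1$, negative at $f$ and zero elsewhere. If $o_1=0$, then (1) gives $\mu_E\ge y\cdot\pi\ge\ell$, a contradiction. So every equilibrium, including one of a cut system, has $o_1>0$, $y_1=\mu_E$, $y_3=0$ and $u=0$. Multiplying (1) by the vector $(h_i)$ gives
$$m_f=a+h\delta q_f-\Big(1-\sum_jM_{fj}h_j\Big)o_f.$$
With (3) and (4), this leaves exactly the listed solutions. In each of them $o_f\ge0$, the identity for $y\cdot\pi$ gives $o_1>0$, and (1) then makes the other refusal rates positive. Convergence follows by bounding the stationary law below by the system started empty and above by Lemma 2(c), and applying Lemma 3. ∎

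### 5.2. The Equal-Area Rule

The fluid equations do not say which equilibrium prevails for $a<\mu<\bar a$. For $v\in[0,\mu]$, let $z(v)$ be the unique positive solution of
$$\frac\mu z+\frac{h\mu_E}{1-h+hz}=a+h\mu_E+h\rho v,\tag{6}$$
and define
$$\Phi(\mu)=\int_0^\mu\log z(v)\,dv.$$

We consider the *slow limit*, in which $n\to\infty$ and $\tau\to\infty$ at any relative speed, $\delta=\rho/\tau$, and $\rho$ and all other parameters stay fixed. Fluid flows and costs depend on $(\delta,\tau)$ only through $\rho$, so they do not change along this limit.

**Theorem 3.** *Suppose $h\rho<1$ and $\mu_E(1+h\rho)(1+h^2\rho)<\ell$.*

*(a) The function $\Phi$ has exactly one zero $\mu^*$ in $(a,\bar a)$. As $\rho\to0$ with the other parameters fixed,*
$$\mu^*=a\left(1+\tfrac12h\rho\right)+O(\rho^2).$$

*(b) Fix $\mu\in(a,\bar a)$. In the slow limit, the stationary backlog satisfies*
$$\frac{Q_f}{n\tau\mu}\to\begin{cases}1,&\mu<\mu^*,\\0,&\mu>\mu^*,\end{cases}$$
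*in probability, and $J_n$ converges to the cost of the corresponding equilibrium.*

When $\mu_E=0$, the condition $\Phi=0$ is that of a birth–death queue with arrival rate $a+h\rho v$. The ED terms in (6) account for fluctuations in ED service, which reach the clinic through refused patients.

*Proof of Theorem 3.* For (a), equation (6) shows that $z(v)$ lies between $1$ and $\mu/(a+h\rho v)$, and that $\log z(v)$ has the sign of $\mu-a-h\rho v$. Hence $\Phi(a)<0<\Phi(\bar a)$.

Put $v=t\mu$ and rewrite (6) as
$$\mu(1/z-h\rho t)+h\mu_E/(1-h+hz)=a+h\mu_E.$$
Our bounds on $z$ give $h\rho tz<1$, so the root increases strictly in $\mu$. Thus $\Phi(\mu)/\mu=\int_0^1\log z(t\mu)\,dt$ is strictly increasing. The expansion follows by integrating
$$\log z(v)=\frac{\mu-a-h\rho v}{\mu+h^2\mu_E}+O(\rho^2).$$

We prove (b) through three lemmas in Appendix C.

1. Lemma 6 computes the limiting cumulant of clinic demand in the cut system.
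2. Lemma 7 bounds the motion of the backlog by that of a one-dimensional walk.
3. Lemma 8 shows that the clinic is full if $\Phi<0$ and empty if $\Phi>0$.

It remains to identify the cost. The cut system with input $0$ does not depend on $\tau$, and its equilibrium has $o_1>0$. By domination, $\mathbb P(Q_1=0)\to0$, so $y_1\to\mu_E$ and $y_3,u\to0$. In the full case, $m_f\to\mu$ and $\delta q_f\to\rho\mu$. In the empty case, $o_f\to0$ and $\delta q_f\to0$. Either way, (1) determines the limiting cost. ∎

## 6. Numerical Results and Insights

We use Example 1 of Deshpande et al. with $\Gamma=1.6$. Their parameter table does not list $\tau$, so we take $\tau=4/3$, which gives $\rho=0.4$. For the COVID clinic,
$$h=0.0963,\qquad\ell=0.6256,\qquad a=1.1072-h\mu_E,\qquad w_1=0.6356.$$
The optimum of $\mathcal P$ is in combination 15, closes the non-COVID clinic, and has $V=0.120$. The table evaluates our limit formulas; it does not report simulations.

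| Allocation | $\mu_E$ | $\mu_C$ | Limiting cost | Justification |
|---|---|---|---|---|
| Optimal for $\mathcal P$ | 0.545 | 1.055 | 0.388 | Theorem 2 |
| ED only | 1.600 | 0 | 0.143 | Lemmas 2–4 |
| Clinic just above $\bar a$ | 0.498 | 1.102 | 0.148 | Proposition 1 |
| Clinic just above $\mu^*$ | 0.522 | 1.078 | 0.134 | Theorem 3 (slow limit) |

**Weak feedback can be expensive.** The feedback gain is below 4%. Even so, the fluid-optimal allocation costs more than three times its predicted value, and much more than staffing only the ED.

**The size of the margin changes the decision.** Eliminating the full equilibrium takes a 4% margin, which makes opening the clinic worse than staffing only the ED. In the slow limit a 2% margin suffices, and opening the clinic is better. Favoring a clinic over severe patients can therefore remain worthwhile.

## 7. Conclusions and Extensions

When capacity is scarce, static allocations attain the fluid optimum in a large stationary system exactly when some optimal solution needs no fully efficient clinic. Otherwise, random fluctuations create backlogs that returning patients sustain. Under the conditions of Theorem 3, an equal-area rule gives the capacity that prevents this.

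Three questions remain open. First, we have not determined the limiting optimal cost when it exceeds $V$. Second, the sharp threshold is unknown for fixed $\tau$ and for two open clinics. Third, our results concern steady state, as does $\mathcal P$. Switching between equilibria can take exponentially long, so a finite pandemic period requires a separate analysis that accounts for the initial backlog.

## Appendix A. Details from Section 3

*Proof of Lemma 1.* The set of plans is closed and contains the plan with $y=0$ and $q=0$. Bounded cost bounds $o$, and then (2) bounds $q$. Hence an optimal plan exists. Since $\Gamma<|\lambda|$, equation (2) shows that every plan has $o\ne0$.

To prove (a), consider an optimal plan.

*Case $o_1>0$.* Then $o_3>0$ and $u=0$. Let $S=\{i:o_i>0\}$, and subtract $\varepsilon\mathbf e_S(I-M_{SS})^{-1}$ from $o_S$. This lowers the cost, raises $y_1$ by $\varepsilon$, and leaves the other $y_i$ with $i\in S$ unchanged. For $f\notin S$ it lowers $m_f=y_f$, which stays at least $\lambda_f$. If $|y|<\Gamma$, the result is a plan for small $\varepsilon$. If $q_f>0=o_f$, we obtain a plan by also lowering $q_f$ by $\varepsilon/\delta$, which restores $y_1$. Both outcomes contradict optimality.

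*Case $o_1=0$.* If $|y|<\Gamma$, multiply $o$ and $u$ by $1-\varepsilon$, replace $m_f$ by $(1-\varepsilon)m_f+\varepsilon\lambda_f$, and reset $q_f=\tau m_f$ where $o_f>0$. This gives a cheaper plan, so $|y|=\Gamma$. If $q_f>0=o_f$, lowering $q_f$ with $o$ fixed gives an optimal plan with $|y|<\Gamma$, which is impossible.

We now compare plans with $\mathcal P$. A feasible point of $\mathcal P$ is a plan, with
$$o_i=A_i(1-\alpha_i^E)\quad(i=1,3),\qquad o_f=A_f(1-\alpha_2^E)(1-\alpha^f).$$
Conversely, a plan with $u=0$ is feasible for $\mathcal P$, with $\alpha_2^E=0$, $\alpha_i^E=y_i/A_i$ for $i=1,3$, and $\alpha^f=m_f/A_f$.

An optimal plan with $u\ne0$ has $o_1=o_3=0$. Move $m$ into $u$, set $q=0$, and redistribute $o_C+o_N$ in the proportions $P_C:P_N$. The two moderate types have identical individual rates, so the cost and $y_C+y_N$ are unchanged, and now $u_C/A_C=u_N/A_N<1$. This is a point of combination 8 with $m=0$. Hence the optimal values agree.

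Finally, an optimal plan with $u=0$ and $F=\emptyset$ has $\alpha^C,\alpha^N<1$ by (a), so it lies in combination 8, 12 or 16. Every point of these combinations has $q=\tau m$. With the preceding paragraph, this proves (b). ∎

## Appendix B. Proofs for Section 4

We drive all systems by common Poisson clocks. There is one clock for each external stream and each facility. For each repository $i$ and integer $j\ge1$, there are retrial, evolution and exit clocks that act only when $H_i\ge j$. Moderate requests carry a mark giving their order of preference. Deterioration uses a unit Poisson measure on the positive quadrant: a point $(t,v)$ acts if $v$ is at most the deterioration rate at time $t$. In a cut system, the state $X$ includes the counters $D_f$.

**Lemma 2.** *(a) Each system preserves the componentwise order of states, and a cut system is increasing in $x$. For two copies,*
$$\mathbb E\|X(t)-X'(t)\|_1\le e^{\delta t}\|X(0)-X'(0)\|_1.$$

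*(b) Start a cut system empty at any time. As long as $\delta\sum_{f\in F}Q_f\ge nx$ in the original system, the original dominates it outside the cut clinics. Each request absorbed by sink $f$ then reaches clinic $f$ in the original, and each exit or ED completion also occurs in the original.*

*(c) Let $\nu$ be the stationary law when all queues are full and service is switched off. Under $\nu$, the repositories are independent Poisson variables with means $O(n)$. The original system has a unique stationary law. Started from $\nu$, it decreases stochastically in time and dominates that law.*

*Proof of Lemma 2.* A common request increases the first coordinate on its list that is below threshold, with the repository last. If ordered copies choose differently, the lower copy increases a coordinate that was strictly smaller. A repository clock that acts only in the upper copy removes a surplus patient. If the ED serves $Q_1$ only in the upper copy, then $Q_1$ was strictly larger there. All other completions, and extra deterioration requests in the upper copy, clearly preserve order. This proves the order statements in (a) and (b).

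Between ordered copies, the total discrepancy grows only through deterioration, at rate at most $\delta$ times the discrepancy. Grönwall's inequality gives the bound. For unordered states, compare both with their minimum.

Switching off service in an upper copy also preserves order. Its repositories then form an open network of infinite-server queues with Poisson input, whose stationary law is product Poisson. This domination gives tightness. The state with full queues and empty repositories is reachable from every state, so the stationary law exists and is unique. Domination also shows that this law, and the time-$t$ law from $\nu$, lie below $\nu$. Applying the monotone semigroup completes (c). ∎

**Lemma 3.** *Let $\mu^n\to\mu$. Start a cut system empty, or start the original system empty or from $\nu$. Every subsequence has a further subsequence, and an equilibrium of that system for $\mu$, with the following properties.*

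*(a) As $n\to\infty$ and then $t\to\infty$, the scaled means of $H(t)$, of $Q_f(t)$ for $f\notin F$, and of the refusals in $[t,t+1]$ converge to $oG$, $q_f$ and $o$. If $o_1>0$, then $\mathbb EQ_1(t)/n\to\kappa_1$.*

*(b) For $f\in F$, any $\Delta,\varepsilon>0$ and every sufficiently large fixed $t$, the probability that $|D_f(t+\Delta)-D_f(t)-nm_f\Delta|>\varepsilon n$ is exponentially small in $n$.*

*Proof of Lemma 3.* A martingale $Z$ with $Z_0=0$ and jumps bounded by $K$ satisfies
$$\mathbb P(|Z_t|\ge s,\ \langle Z\rangle_t\le b)\le2\exp\!\big(-s^2/(2Ks+2b)\big)$$
(see van de Geer 1995). Apply this to the Doob martingale of a coordinate of $X(t)$. By Lemma 2(a), its jumps are at most $2e^{\delta t}$. The population is bounded by the initial population plus a Poisson input of mean $O(n)$. So the total jump rate on $[0,t]$ is $O(n)$, except with exponentially small probability. An initial state drawn from $\nu$ is handled by Poisson concentration and Lemma 2(a). Thus $X(t)/n$ concentrates exponentially around its mean.

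The scaled means are uniformly Lipschitz and monotone in $t$. Along a subsequence they converge locally uniformly, and the bounded coordinates of the limit converge as $t\to\infty$. The rate (5) increases with the state, so the limit of $\mathbb ED_f(t)/n$ is convex. Call its limiting slope $m_f$. This proves (b).

Take subsequential limits of the remaining mean flows over $[t,t+1]$. The net changes of queues and repositories vanish, so (1) holds. By concentration and uniform integrability of the rates, positive refusal flow requires every queue available to that type to have a limit at or above its joining threshold. Likewise, a positive limiting queue keeps its server busy. In particular, $o_1>0$ makes the limit of $Q_1/n$ equal to $\kappa_1$, so $Q_L$ receives no service. Also, $o_3>0$ makes the limit of $Q_L/n$ equal to $\kappa_3>\kappa_2$, so $u=0$. These statements give (3), (4) and (a). ∎

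**Lemma 4.** *Let a starred equilibrium of the original system and an unstarred equilibrium of a possibly cut system have the same allocation, with $|q|\le|q^*|$. If $u^*=0$, then $o\le o^*$. If both clinics are closed, all equilibria of the original system have the same cost.*

*Proof of Lemma 4.* Define
$$O_1(A)=(A_1-\mu_E)^+,\quad O_3(A)=\big(A_3-(\mu_E-A_1)^+\big)^+,\quad O_f(A)=(A_f-\mu_f)^+.$$
Conditions (3) and (4) give $o\le O(A)$, and $u^*=0$ gives $o^*=O(A^*)$. The map $O$ is increasing, and $|O(A')|-|O(A)|\le|A'-A|$ for $A'\ge A$. Hence
$$|(o-o^*)^+|\le|O(A\vee A^*)|-|O(A^*)|\le|(A-A^*)^+|\le|(o-o^*)^+M|.$$
The row sums of $M$ are below one, so $(o-o^*)^+=0$.

If both clinics are closed, merge $C$ and $N$ into a single type 2. Every equilibrium then has $o_2=(A_2-(\mu_E-A_1-A_3)^+)^+$. The same argument applies in both directions. ∎

**Lemma 5.** *Let $\mu^n\to\mu$ and $f\in F$, with $\mu_f>0$. Suppose the cut systems with inputs $0$ and $x=\rho\mu_f/2$, started empty, have limits as in Lemma 3 with $m_f^0\ge\mu_f$ and $m_f^x>\mu_f$. Then $Q_f/n\to\tau\mu_f$ in probability in steady state.*

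*Proof of Lemma 5.* Put $K=\tau\mu_f$ and $K_n=\lfloor n\tau\mu_f^n\rfloor$. Fix $\varepsilon\in(0,K/2)$ and divide time into steps of length $\Delta<\varepsilon/(4\mu_f)$.

Suppose that in one step at least $D$ requests reach the clinic and its clock rings $S$ times. The queue stays at or above $Q_{\rm start}-S$. According to whether or not every request is admitted,
$$Q_{\rm end}\ge\min\{Q_{\rm start}+D-S,\ K_n-S\}.\tag{7}$$

*A full clinic stays full.* Call a step *good* if $S\le\varepsilon n/2$ and the cut system with input $x$, started empty $L$ steps earlier, absorbs at least $S$ type-$f$ requests during it. By Lemma 3(b), we can fix $L$ and $c_0>0$ so that a step is good with probability at least $1-e^{-c_0n}$ for large $n$.

Call the system *primed* at the start of a step if $Q_f\ge K_n-\varepsilon n/2$ then, and $Q_f\ge K_n-\varepsilon n$ throughout the previous $L$ steps. In a good step from a primed state, $Q_f$ stays at or above $K_n-\varepsilon n\ge nK/2$. So Lemma 2(b) applies, and (7) shows that the system is primed again.

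*An empty clinic fills.* Fix a small $\eta>0$ and put $J=\lceil2K/(\eta\Delta)\rceil+L+1$. Consider a block of $L_0+J$ steps, and start the cut system with input $0$ empty at its beginning. For large fixed $L_0$, with probability tending to one it absorbs at least $n(\mu_f-\eta)\Delta$ requests in each of the last $J$ steps.

The clinic's clock is independent of that cut system. By the Poisson large deviation estimate, it rings at most $n(\mu_f-2\eta)\Delta$ times in each of these steps with probability at least $e^{-CnJ\Delta\eta^2}$, where $C$ depends only on $\mu_f$. When both events occur, (7) leaves the system primed, whatever its initial state. Since $J\eta^2\to0$ as $\eta\to0$, we can choose $\eta$ so that both occur with probability at least $e^{-c_0n/4}$. These events are independent across disjoint blocks.

Now run the stationary system for $\lceil e^{c_0n/2}\rceil$ steps. With probability tending to one, some block primes it and all steps after the first $L$ are good. At the final time, $Q_f\ge K_n-\varepsilon n$. ∎

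## Appendix C. Proofs for Section 5

Assume the hypotheses of Theorem 3 and fix $\mu\in(a,\bar a)$. Put $R=n\tau$, $z=e^\theta$ and $z_1=1-h+hz$. Define
$$\Lambda(v,\theta)=(z-1)\Big(a+h\mu_E+h\rho v-\frac{h\mu_E}{z_1}-\frac\mu z\Big).$$
Its zeros in $\theta$ are $0$ and $\theta(v)=\log z(v)$. It is negative strictly between them and positive outside them. The function $\theta(v)$ is smooth and decreasing, and it vanishes at $v_0=(\mu-a)/(h\rho)\in(0,\mu)$.

Let $\Theta=\{\theta:\mu_E<\ell zz_1\}$, an open half-line. If $z\ge1/(1+h\rho)$, then $z_1\ge1/(1+h^2\rho)$. Hence $\Theta$ contains $0$ and every $\theta(v)$.

**Lemma 6.** *Fix $\Delta>0$. Let $D$ be the number of requests absorbed by time $t=\tau\Delta$ in the cut system with $F=\{f\}$ and input $x\ge0$, started empty. In the slow limit, locally uniformly in $x$ and $\theta\in\Theta$,*
$$R^{-1}\log\mathbb Ez^D\to\Delta(z-1)(a+h\mu_E+hx-h\mu_E/z_1).$$

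*Proof of Lemma 6.* *Step 1: a reference system.* Call a patient *fresh* until the patient's first type-1 request. Consider a second cut system in which $Q_L$ is frozen at $k_3$, $Q_1$ starts empty, and the repositories start with the stationary population of fresh patients. It dominates the given system.

Let $\hat D$ be its sink count and $Z_s$ its population outside the sink at time $s$. Let $S_E$ count the rings of the ED clock by time $t$, and let $\hat I$ count those that find its $Q_1$ empty. The two systems have the same inputs. The reference system has at least as many exits and at most $\hat I$ fewer completions. Conservation of patients gives
$$0\le\hat D-D\le Z_0+\hat I.$$

*Step 2: counting patients.* In the reference system, fresh patients move independently. Their first type-1 requests and their arrivals at the sink therefore form independent Poisson processes $N_1$ and $N_f$. The rates are $n(\ell+x)$ and $nb$, where $b=\sum_i\lambda_ih_i-h\ell$.

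Each refused type-1 request starts an independent excursion through the repositories. Call the excursion *final* if it does not end in another type-1 request. Final excursions, in order of their starting times, end at the sink according to independent Bernoulli($h$) variables. These can be drawn in advance, independently of $N_1$, $N_f$ and the ED clock. Let $B(j)$ be their partial sums.

Let $I$ count the wasted rings of an initially empty queue with buffer $k_1$, fed by $N_1$ alone and served by the ED clock. Then $\hat I\le I$ and $N_1-S_E+I\ge0$. Put $\tilde D=N_f+B(N_1-S_E+I)$.

By time $t$, exactly $N_1-S_E+\hat I$ patients have made a type-1 request and have not been served. All but at most $Z_t$ of them have completed a final excursion. So $\tilde D-(I-\hat I)-Z_t\le\hat D\le\tilde D$, and Step 1 gives
$$\tilde D-I-Z_0-Z_t\le D\le\tilde D.\tag{8}$$

*Step 3: tilting.* Average over $B$ and tilt the Poisson processes. For $j\in\{0,1\}$ and $w=z_1z^{-j}$,
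$$\mathbb Ez^{\tilde D-jI}=\exp\!\Big(nt\big[b(z-1)+(\ell+x)(z_1-1)+\mu_E(1/z_1-1)\big]\Big)\,\tilde{\mathbb E}w^I.$$
Under $\tilde{\mathbb E}$, the queue has arrival rate $n(\ell+x)z_1$ and service rate $n\mu_E/z_1$. The exponent is $R$ times the claimed limit.

If $\mu_E=0$, then $I=0$. Otherwise, let $s=\mu_E/((\ell+x)z_1^2)$. Since $\theta\in\Theta$ and $\mu_E<\ell$, both $s<1$ and $ws<1$. The function
$$g(k)=1+\frac{s(w-1)}{1-sw}\,s^k$$
is bounded above and away from zero on $k\ge0$, and satisfies $g(-1)=wg(0)$. With $Q$ the length of this queue, $w^Ig(Q)$ has zero drift except at $Q=k_1$, where its relative drift is $O(ns^{k_1})$. Therefore $\log\tilde{\mathbb E}w^I=O(1+nts^{k_1})=o(R)$.

Finally, $Z_0$ and $Z_t$ are each dominated by $k_1+k_3$ plus a Poisson variable of mean $O(n)$. Each of their exponential moments is thus $e^{O(n)}=e^{o(R)}$. Hölder's inequality, with exponent tending to one, removes them from (8). ∎

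Let $Y=Q_f/R\in[0,\mu]$. Fix $\omega>0$ and divide time into steps of length $\tau\Delta$. For a step that starts at $Y=v$, define the following counts:

- $S$ is the number of rings of the clinic's clock.
- $D$ is the count of the cut system with input $\rho(v-\omega)^+$, started empty at the beginning of the step.
- $E$ is the number of deterioration points with heights between $n\rho(v-\omega)^+$ and $n\rho(v+\omega)$.

Given $v$, these are independent of one another and of the past. Put
$$\xi^-=(D-S)/R,\qquad\xi^+=(D+E-S)/R+(\log\tau)^{-1/2}.$$
By Lemma 6, $R^{-1}\log\mathbb Ee^{R\theta\xi^\pm}\to\Delta\Lambda^\pm(v,\theta)$, uniformly in $v$ and locally uniformly on $\Theta$. The functions $\Lambda^\pm$ do not depend on $\Delta$. They are smooth and strictly convex in $\theta$, and equal $\Lambda+O(\omega)$ on compact sets.

**Lemma 7.** *Given $U,\omega>0$, take $\Delta$ small enough and then $n,\tau$ large enough. Each step of the stationary system has an event, on which we call the step regular, of probability at least $1-e^{-(U+1)R}$. The end level $Y'$ of a regular step satisfies $|Y'-v|\le\omega$ and*
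$$\min\{v+\xi^-,\ \mu-2\omega\}\le Y'\le\max\{v+\xi^+,\ 2\omega\}.\tag{9}$$

*Proof of Lemma 7.* Let $Z$ be the population outside the clinic at the start of the step. Let $W$ count the external requests and the deterioration points below height $n\rho\mu$ during the step. Call the step regular if
$$S\le\omega R,\qquad W\le\omega R/2,\qquad Z\le R(\log\tau)^{-1/2}.$$
Both $S$ and $W$ are Poisson with means $O(R\Delta)$. By Lemma 2(c), $Z$ is dominated by $O(n)$ plus a Poisson variable of mean $O(n)$. Poisson tail bounds give the stated probability.

In a regular step, the clinic admits at most $W+Z\le\omega R$ patients. So $Y$ stays within $\omega$ of $v$, and Lemma 2(b) applies throughout. Inequality (7) gives the lower bound in (9).

The original system receives at most $E$ more inputs than the cut system. It has at least as many exits, ED completions and patients remaining outside the clinic. By conservation, its clinic admits at most $D+E+Z$ patients. If no clinic ring is wasted, this gives $Y'\le v+\xi^+$. Otherwise the queue was empty at some time in the step, so $Y'\le\omega$. ∎

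We use the following local form of the Gärtner–Ellis lower bound, obtained by exponential tilting (Dembo and Zeitouni 1998, Section 2.3). Suppose $R^{-1}\log\mathbb Ee^{R\theta\xi}\to L(\theta)$ on an open interval where $L$ is smooth and strictly convex. Then, for $\theta$ in that interval, each of the events $\{\xi>L'(\theta)\}$ and $\{\xi<L'(\theta)\}$ has probability at least $\exp(-R[\theta L'(\theta)-L(\theta)+o(1)])$.

**Lemma 8.** *In the slow limit, the stationary level $Y$ converges in probability to $\mu$ if $\Phi(\mu)<0$, and to $0$ if $\Phi(\mu)>0$.*

*Proof of Lemma 8.* Put
$$U_\uparrow=\int_0^{v_0}\theta(v)\,dv,\qquad U_\downarrow=-\int_{v_0}^\mu\theta(v)\,dv,$$
so that $\Phi=U_\uparrow-U_\downarrow$. Suppose first that $\Phi<0$, and choose $U\in(U_\uparrow,U_\downarrow)$. On $[v_0,\mu]$, define
$$\psi(v)=(1-\eta)\theta(v),\qquad\Psi(v)=-\int_v^\mu\psi.$$
Take $\varepsilon,\eta>0$ so small that $U_\uparrow+\eta(\mu+1)<U<\Psi(v_0+\varepsilon)$. Below, $\omega<\varepsilon$ is chosen small, and then $\Delta$. The constant $C$ depends on neither.

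Run the stationary system for $T=\lceil e^{UR}\rceil$ steps, and let $Y_j$ be the level at the start of step $j$. By Lemma 7, all these steps are regular with probability tending to one.

*Step 1: reaching the top.* Let $\varphi(v)=\theta(v)^++\eta$. This function is nonincreasing, and $\Lambda^-(v,\varphi(v))$ is uniformly positive for small $\omega$. By convexity, $\chi(v)=\partial_\theta\Lambda^-(v,\varphi(v))$ lies in an interval $[\chi_0,\chi_1]$ with $\chi_0>0$. The tilting bound gives, for large $n,\tau$,
$$\mathbb P\big(\xi^->\Delta\chi(v)\big)\ge e^{-R\Delta\varphi(v)\chi(v)}.$$
This holds uniformly in $v$, because the cumulants converge uniformly.

By (9), each regular step on which this event occurs raises the level by $\Delta\chi(v)$ or brings it to at least $\mu-2\omega$. Extend $\varphi$ constantly to the left of zero. Since $\varphi$ is nonincreasing,
$$\Delta\chi(v)\varphi(v)\le\int_{v-\Delta\chi_1}^{v-\Delta\chi_1+\Delta\chi(v)}\varphi.$$
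Consider the event that, within $\lceil\mu/(\Delta\chi_0)\rceil$ steps, the level reaches $\mu-2\omega$ or an irregular step occurs. By backward induction, its probability given any past is at least
$$\exp\Big(-R\int_{-\Delta\chi_1}^\mu\varphi\Big)\ge e^{-R(U_\uparrow+\eta(\mu+1))}$$
for small $\Delta$. Let $\sigma$ be the first index with $Y_\sigma\ge\mu-2\omega$. Repeated trials show that $\mathbb P(\sigma\le T)\to1$.

*Step 2: staying at the top.* On $[v_0+\varepsilon,\mu]$, the value $\Lambda(v,\psi(v))$ is uniformly negative. Consider a regular step from such a level $v$. If $Y'\ge\mu-2\omega$, then $\Psi(Y')\le C\omega$. Otherwise $Y'-v\ge\xi^-$. Since $\psi\le0$ is Lipschitz, the mean value theorem then gives
$$\Psi(Y')-\Psi(v)\le\max_\pm\,(\psi(v)\pm C\omega)\xi^-.$$
For small $\omega$, both values $\Lambda^-(v,\psi(v)\pm C\omega)$ are uniformly negative. Hence, for large $n,\tau$,
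$$\mathbb E\big[e^{R\Psi(Y')}\mathbf 1\{\text{regular}\}\mid\text{past}\big]\le\tfrac12e^{R\Psi(v)}+e^{CR\omega}.$$

Let $\mathcal B_j$ be the event that $\sigma\le j$ and that, for every $\sigma\le i<j$, step $i$ is regular and $Y_i\ge v_0+\varepsilon$. The numbers $b_j=\mathbb E[e^{R\Psi(Y_j)};\mathcal B_j]$ satisfy $b_j\le b_{j-1}/2+2e^{CR\omega}$. So $b_j\le4e^{CR\omega}$ for all $j$. Markov's inequality and a union bound over the first descent below $v_0+\varepsilon$ give
$$\mathbb P(Y_T<\mu-\varepsilon)\le o(1)+4Te^{-R(\Psi(v_0+\varepsilon)-C\omega)}+4e^{-R(\Psi(\mu-\varepsilon)-C\omega)}.$$
The right side tends to zero for small $\omega$. Since $Y_T$ has the stationary law and $\varepsilon$ is arbitrarily small, $Y\to\mu$.

If $\Phi>0$, apply the same argument to $\mu-Y$, using $-\xi^+$ in place of $\xi^-$. The upper bound in (9) becomes the required lower bound. The function $\theta(v)$ is replaced by $-\theta(\mu-v)$, which exchanges $U_\uparrow$ and $U_\downarrow$. Thus $Y\to0$. ∎
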